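\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\newcommand{\NN}{\mathsf{NN}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{The Limits of Sparse Attention Acceleration on Gaussian Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

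\begin{document}
\maketitle

\begin{abstract}
Sparse attention saves time by evaluating only the scores that pass a threshold. For context length $n$ and Gaussian inputs of fixed dimension $d$, Chen, Liang, Sha, Shi and Song answer a query in time $O(n^{4/5})$, for thresholded ReLU attention and for top-$n^{4/5}$ Softmax attention. They leave activations such as SELU, CELU and PReLU open. We determine how far such bounds can be improved on these same random inputs.

Assume the Strong Exponential Time Hypothesis. For all $\epsilon>0$ and $C$, and every sufficiently large fixed $d$, computing top-$n^\gamma$ Softmax attention to error $n^{-3}$ on $99\%$ of Gaussian inputs needs time $n^{\gamma-\epsilon}$ per query. This holds after $n^C$ preprocessing, for batches of $n$ queries, and when the top set is selected only approximately. We also classify all piecewise smooth activations, under mild growth conditions. A $C^\infty$ activation costs $O(n^\epsilon)$ per query. If any derivative has a jump, the cost equals the number of scores above the threshold, up to a factor $n^{\pm\epsilon}$. Thus the exponents $4/5$ for decoding and $9/5$ for prefilling are optimal at that sparsity level. On Gaussian inputs of large fixed dimension, truncating Softmax attention makes it polynomially harder to compute.
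\end{abstract}

\section{Introduction}

Large Language Models (LLMs) now run on very long contexts, where attention accounts for much of the cost of inference. With $n$ keys and $m$ queries, direct evaluation takes time $\Theta(mn)$. Two regimes matter. In \emph{generation decoding}, $m=\Theta(1)$ and the keys and values can be preprocessed. In \emph{prompt prefilling}, $m=n$. A common way to save time in both is to keep only the large scores, either through the activation function or by explicit selection.

\begin{definition}[$\phi$-attention]\label{def:phi}
Let $Q\in\R^{m\times d}$ and $K,V\in\R^{n\times d}$, and write $q_i,k_j$ for the rows of $Q,K$. For an activation $\phi:\R\to\R$ and a bias $b$, set $A_{i,j}:=\phi(\ip{q_i}{k_j}/\sqrt d-b)$ and $D:=\diag(A\ind_n)$. The output of $\phi$-attention is $D^{-1}AV$.
\end{definition}

\begin{definition}[Top-$r$ Softmax attention]\label{def:top}
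Let $\NN(r,q,K)$ be the indices of the $\lfloor r\rfloor$ largest scores $\ip{q}{k_j}$. A \emph{$\sigma$-approximate top-$r$ rule} is a measurable map from $(Q,K)$ to sets $R_1,\dots,R_m$ with
\[
\NN(r-r^{1-\sigma},q_i,K)\subseteq R_i\subseteq\NN(r+r^{1-\sigma},q_i,K).
\]
Its output is $D^{-1}AV$, where $A_{i,j}:=\exp(\ip{q_i}{k_j}/\sqrt d)\cdot\ind[j\in R_i]$ and $D:=\diag(A\ind_n)$. The \emph{exact} rule $R_i=\NN(r,q_i,K)$ is $\sigma$-approximate for every $\sigma$.
\end{definition}

Chen, Liang, Sha, Shi and Song~\cite{clsss} treat $\phi=\mathsf{ReLU}^\alpha$ and the exact rule, for fixed $d$ and Gaussian $Q,K$. They list the active entries with a half-space reporting (HSR) data structure. With at most $O(n^{4/5})$ active entries per row, this gives time $O(mn^{4/5})$ for decoding and $O(n^{2-1/\lfloor d/2\rfloor}+n^{9/5})$ for prefilling. They ask about other activations, naming SELU, CELU and PReLU.

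An algorithm that lists the active entries must pay for each of them. But attention outputs only $d$ numbers per query, and nothing forces an algorithm to list anything. Dense Softmax attention has $n$ active entries per row, and on these inputs polynomial approximation evaluates it in time $O(n^\epsilon)$ per query. One might therefore expect the term $n^{4/5}$ to be removable.

We show that it is not, and we identify the cause. Call a point a \emph{kink} of $\phi$ if $\phi$ or one of its derivatives jumps there. The cost of attention is governed by the kinks of the activation, whether or not the matrix $A$ has zero entries. Table~\ref{tab:main} lists the resulting exponents.

\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Attention & Decoding & Prefilling\\
\midrule
Smooth $\phi$ (Softmax, sigmoid, GELU, SiLU) & $0$ & $1$\\
$\phi$ with a kink ($\mathsf{ReLU}^\alpha$, SELU, CELU, PReLU) & $\gamma$ & $2-\beta$\\
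Top-$n^\gamma$ Softmax & $\gamma$ & $1+\gamma$\\
\bottomrule
\end{tabular}
\caption{Optimal exponents of $n$ on Gaussian inputs under SETH, in the limit of large fixed $d$. In the second row, about $n^\gamma$ scores exceed the bias in decoding and $n^{2-\beta}$ in prefilling. The sparsity level of~\cite{clsss} is $\gamma=4/5$, $\beta=1/5$.}
\label{tab:main}
\end{table}

\paragraph{Our contributions:}
\begin{itemize}
\item We prove tight average-case lower bounds for top-$r$ Softmax attention at every polynomial sparsity level. They allow polynomial preprocessing and cover every $\sigma$-approximate rule with $\sigma>0$ fixed (Theorems~\ref{thm:dec_top} and~\ref{thm:pre_top}).
\item We prove a dichotomy for piecewise smooth activations, with matching exponents on both sides (Theorems~\ref{thm:dec_phi} and~\ref{thm:pre_phi}). It covers the three activations left open in~\cite{clsss}.
\item Both results come from one worst-case to average-case reduction. It works in constant dimension, with all of $Q,K,V$ Gaussian, and it sees only the normalized output.
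\end{itemize}

\paragraph{Comparison with Previous Works.}
The running time lower bounds for attention in~\cite{dwh23,as23,ghsxy25,hap26,sxy26} concern worst-case inputs. The closest are~\cite{hap26}, which allows preprocessing and treats sparse retrieval in dimension $\Theta(\log n)$, and~\cite{sxy26}, which reaches every superconstant dimension with large structured entries. Neither constrains an algorithm that only has to work on Gaussian inputs. Indeed, dense Softmax attention, which they show to be hard, is easy in our setting. Average-case hardness of attention was raised as a question in~\cite{dwh23}. Our lower bounds are the new part of this paper. The matching algorithms use a standard grid of local expansions.

\paragraph{Roadmap.}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:dec} and~\ref{sec:pre} state the results for decoding and prefilling. Section~\ref{sec:overview} outlines the reduction. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} give open questions and conclude. Full proofs are in the appendix.

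\section{Related Work}\label{sec:related}

\subsection{Algorithms and Lower Bounds for Attention}
Alman and Song~\cite{as23} locate the entry size at which Softmax attention in logarithmic dimension becomes hard. For fixed $d$ and arbitrary entries, Gupta et al.~\cite{ghsxy25} obtain time $\wt O(n^{2-1/d})$, and Huang and Chen~\cite{hc26} improve this to $\wt O(n^{2-2/(\lfloor d/2\rfloor+1)})$. Worst-case hardness in low dimension comes from maximum inner product, through Chen~\cite{c20} and Saha, Xu and Ye~\cite{sxy26}. Ding~\cite{d26} proves average-case bounds on what top-$k$ architectures can express. That is a different question from the time needed to evaluate them.

\subsection{Half-Space Range Searching}
The HSR structure in~\cite{clsss} is due to Agarwal, Eppstein and Matou\v{s}ek~\cite{aem92}. Sums over a half-space can also be computed without listing its points~\cite{m93}. The classical lower bounds for such sums~\cite{bcp93} hold in the semigroup model, which forbids subtraction. Ours are conditional, but they apply to all word RAM algorithms.

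\subsection{Average-Case Fine-Grained Complexity}
We borrow several ideas. Ball, Rosen, Sabin and Vasudevan~\cite{brsv17} derive fine-grained average-case hardness from the self-correction of polynomials, using the curves of Gemmell and Sudan~\cite{gs92}. Appendix~\ref{app:hist} follows their method. Hiding an instance in a random block of a larger one is a standard way to amplify success, see Hirahara and Shimizu~\cite{hs23}. Splitting into blocks to absorb preprocessing is also standard, see~\cite{r18}. Correcting a Fourier kernel by a low-rank factor is the idea behind the nonuniform FFT of Ruiz-Antol\'in and Townsend~\cite{rt18}.

We also need a worst-case reduction from Orthogonal Vectors to constant dimension. The number-field embedding of~\cite{sxy26} gives one, even for detection. Since we can count, a short Fourier argument suffices (Lemma~\ref{lem:ov}). It uses the digit reversal found in Coppersmith's approximate Fourier transform~\cite{c94}.

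\section{Preliminary}\label{sec:prelim}

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $z_+=\max(z,0)$ and $\e(z)=\exp(2\pi\mathrm{i}z)$. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\ov\Phi(x)=\Pr[\mathcal N(0,1)>x]$. We identify $\F_p$ with $\{0,\dots,p-1\}$. Asymptotics are for $n\to\infty$ with $d$, $\phi$ and all exponents fixed, and $\wt O$ hides powers of $\log n$. Exponents such as $\gamma,\beta,\sigma,\epsilon$ are rational.

\subsection{Activations}
\begin{definition}[Admissible activation, kink]\label{def:adm}
A left-continuous function $\phi:\R\to\R$ is \emph{admissible} if it has these properties.
\begin{itemize}
\item Finitely many breakpoints cut $\R$ into open intervals, and on each of them $\phi$ extends to a $C^\infty$ function on the closure.
\item There is a constant $c_\phi\ge1$ such that $|\phi^{(k)}(z)|=O_k(\exp(c_\phi|z|))$ on every piece, for every $k\ge0$.
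\item The breakpoints, and each fixed derivative of each piece at a point $z$, can be computed to $\ell$ bits in time polynomial in $\ell$ and $|z|$.
\end{itemize}
A breakpoint is a \emph{kink of order $\alpha\ge0$} if $\alpha$ is the least order at which the two one-sided derivatives differ. An admissible function without kinks is $C^\infty$, and we call it \emph{smooth}.
\end{definition}

The kink of $\mathsf{ReLU}^\alpha$ has order $\alpha$. SELU, and PReLU with slope other than $1$, have a kink of order $1$. CELU has a kink of order $2$.

\subsection{Computational Model}
All entries of $Q,K,V$ are independent $\mathcal N(0,1)$ variables. An algorithm runs on a randomized word RAM and has two procedures, \textsc{Init}$(K,V)$ and then \textsc{Inference}$(Q)$. It receives the entries rounded to a precision of its choice, at most $n^C$ bits when \textsc{Init} is allowed time $O(n^C)$.

\begin{definition}[Solving attention on Gaussian inputs]\label{def:solve}
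An output is \emph{correct} if it is within $n^{-3}$ of $D^{-1}AV$ in every entry. For $\phi$-attention, rows with $|D_{i,i}|<1$ are exempt. An algorithm \emph{solves} the problem if, for all large $n$, it is correct with probability at least $0.99$ over $Q,K,V$ and its coins.
\end{definition}

The exemption disposes of rows whose normalizer vanishes or nearly cancels. It only strengthens the lower bounds.

\begin{hypothesis}[Orthogonal Vectors Hypothesis, OVH]
For every $\delta>0$ there is $c$ such that no bounded-error algorithm running in time $O(N^{2-\delta})$ decides whether two sets of $N$ vectors in $\{0,1\}^{\lceil c\log N\rceil}$ contain an orthogonal pair, one vector from each set.
\end{hypothesis}

The Strong Exponential Time Hypothesis (SETH) for randomized algorithms implies OVH~\cite{ipz01,w05}.

\section{Main Results on Generation Decoding}\label{sec:dec}

In this section $m$ is a fixed constant. We begin with the dichotomy for activations.

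\begin{theorem}[$\phi$-attention, decoding]\label{thm:dec_phi}
Let $\phi$ be admissible, $\gamma\in(0,1]$ and $b=\sqrt{2(1-\gamma)\log n}$. For all $\epsilon\in(0,1)$ and $C\ge1$ there is $d_0$ such that the following hold for every fixed $d\ge d_0$.
\begin{itemize}
\item {\bf Part 1.} If $\phi$ is smooth, $\phi$-attention can be solved with \textsc{Init} time $\wt O(n)$ and \textsc{Inference} time $O(n^\epsilon)$.
\item {\bf Part 2.} If $\phi$ has a kink, it can be solved with \textsc{Init} time $\wt O(n)$ and \textsc{Inference} time $O(n^{\gamma+\epsilon})$.
\item {\bf Part 3.} If $\phi$ has a kink and OVH holds, it cannot be solved with \textsc{Init} time $O(n^C)$ and \textsc{Inference} time $O(n^{\gamma-\epsilon})$.
\end{itemize}
\end{theorem}

For large $d$, a typical query has scores of variance close to $1$, so about $n^\gamma$ of them exceed $b$. The bias $b=\sqrt{0.4\log n}$ gives the exponent $4/5$. Two examples show that the zero pattern of $A$ does not decide the cost. PReLU with a nonzero slope gives a dense matrix and has the same exponent as ReLU. The smooth activation $z\exp(-1/z)\ind[z>0]$ has the same zeros as ReLU and has exponent $0$.

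We turn to Softmax attention, where the threshold depends on the data.

\begin{theorem}[Top-$r$ Softmax attention, decoding]\label{thm:dec_top}
Let $\gamma\in(0,1)$ and $r=\lceil n^\gamma\rceil$. For all $\sigma>0$, $\epsilon\in(0,1)$ and $C\ge1$ there is $d_0$ such that the following hold for every fixed $d\ge d_0$.
\begin{itemize}
\item {\bf Part 1.} Some $\frac{\epsilon}{3d}$-approximate rule can be solved with \textsc{Init} time $\wt O(n)$ and \textsc{Inference} time $O(n^\epsilon)$.
\item {\bf Part 2.} The exact rule can be solved with \textsc{Init} time $\wt O(n)$ and \textsc{Inference} time $O(n^{\gamma+\epsilon})$.
\item {\bf Part 3.} If OVH holds, no $\sigma$-approximate rule, and in particular not the exact rule, can be solved with \textsc{Init} time $O(n^C)$ and \textsc{Inference} time $O(n^{\gamma-\epsilon})$.
\end{itemize}
\end{theorem}

Approximate selection therefore helps only if the exponent in its slack tends to $0$ as the dimension grows.

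\begin{remark}[Calibration of the bias]
For unit variances, \cite{clsss} takes $b=\sigma_a\sqrt{0.4\log n}$ with $\sigma_a=4(1+d^{-1}\log(m/\delta))^{1/2}$, where $\delta$ is the failure probability. This is a generous choice. Their norm estimate bounds the variance of a score by $3\sigma_a^2/16$, so a key is active with probability at most $n^{-16/15}$ and most ReLU rows are empty. We set the bias so that the stated sparsity level is attained. Theorem~\ref{thm:dec_top} needs no calibration.
\end{remark}

\begin{remark}[Order of the quantifiers]\label{rem:quant}
The dimension $d_0$ has to depend on $C$. With preprocessing time about $S\in[n,n^d]$, half-space sums take time about $n/S^{1/d}$~\cite{m93}, and $\mathsf{ReLU}^\alpha$ attention reduces to $O(1)$ such sums. The decoding algorithm of~\cite{clsss} spends $n^{\lfloor d/2\rfloor}$ on \textsc{Init}, and that budget permits query time about $n^{1/2+O(1/d)}$. Our theorems say that near-linear preprocessing already attains the exponent $4/5$, and that no preprocessing exponent independent of $d$ improves it.
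\end{remark}

\section{Extension on Prompt Prefilling}\label{sec:pre}

Now $m=n$, so an algorithm can share work among the queries. Among $n$ queries some have norm of order $\sqrt{\log n}$, and the natural scale of the bias becomes $\log n$. If $b\sqrt d=(\beta+o(1))\log n$, the expected number of scores above $b$ is $n^{2-\beta+o(1)}$.

\begin{theorem}[$\phi$-attention, prefilling]\label{thm:pre_phi}
Let $\phi$ be admissible and $\beta\in[0,1)$. For all $\epsilon\in(0,1)$ and $C\ge1$ there is $d_0$ such that the following hold for every fixed $d\ge d_0$ and every efficiently computable bias with $b\sqrt d=(\beta+o(1))\log n$.
\begin{itemize}
\item {\bf Part 1.} If $\phi$ is smooth, $\phi$-attention can be solved in total time $O(n^{1+\epsilon})$.
\item {\bf Part 2.} If $\phi$ has a kink, it can be solved in total time $O(n^{2-\beta+\epsilon})$.
\item {\bf Part 3.} If $\phi$ has a kink and OVH holds, it cannot be solved with \textsc{Inference} time $O(n^{2-\beta-\epsilon})$, even with \textsc{Init} time $O(n^C)$.
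\end{itemize}
\end{theorem}

\begin{theorem}[Top-$r$ Softmax attention, prefilling]\label{thm:pre_top}
For $m=n$, the three parts of Theorem~\ref{thm:dec_top} hold with \textsc{Inference} times $O(n^{1+\epsilon})$, $O(n^{1+\gamma+\epsilon})$ and $O(n^{1+\gamma-\epsilon})$, respectively.
\end{theorem}

So in the bound $O(n^{2-1/\lfloor d/2\rfloor}+n^{9/5})$ of~\cite{clsss}, the first term can be dropped on Gaussian inputs and the second cannot, up to factors $n^\epsilon$.

\section{Technical Overview}\label{sec:overview}

We turn a fast attention algorithm into a fast algorithm for Orthogonal Vectors. Each step may lose a factor $n^{O(\eta)}$, where $\eta$ is much smaller than $\epsilon$.

\subsection{From a Kink to a Fourier Character}
Translating the keys moves the kink relative to the scores. A linear combination of translates of ReLU can imitate an oscillation $\e(Lu)$ in the score $u$. But we can afford only $n^\eta$ translates, which gives accuracy about $n^{-2\eta}$, and counting keys exactly calls for accuracy about $1/n$.

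The value matrix closes this gap. If the values are monomials in the key coordinates, we can multiply the activation by any polynomial in the score. Near a kink of any order, this turns $\phi$ into $z_+^s$ plus a polynomial, with $s$ as large as we like (Lemma~\ref{lem:kink}). With $n^\eta$ translates the accuracy is then about $n^{-\eta s}$ (Lemma~\ref{lem:spline}). The multiplier vanishes to high order at the kink, so it also erases the keys that lie near the threshold. For this reason a data-dependent or approximate top-$r$ rule is as hard as a fixed threshold.

\subsection{Embedding into a Gaussian Instance}
We plant keys in a box that straddles the threshold. A Gaussian matrix has nearly as many keys in this box as there are active keys, which is why the final bound is tight. The fine position of a key in the box encodes a uniformly random vector over $\F_p$, where $p$ is a small power of $n$. Query directions encode such vectors too. Attention then yields the sums $\sum_j\e(\ip{a_i}{c_j}/p)$ for random $a_i,c_j\in\F_p^{d-1}$ (Lemma~\ref{lem:fourier}).

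This takes polynomially many calls, while the algorithm fails on $1\%$ of its inputs. We therefore keep $Q$ fixed in all of these calls and vary only $K$ and $V$. Failures on that side can be removed by random padding and masking (Lemma~\ref{lem:power}).

\subsection{From Random Vectors to Worst-Case Vectors}
The Fourier sums determine how often each inner product occurs modulo $p$. Polynomial self-correction transfers these counts to arbitrary vectors with small integer entries, and it also corrects the failures caused by $Q$ (Lemma~\ref{lem:hist}). Such counts solve Orthogonal Vectors once $d$ is a large constant (Lemma~\ref{lem:ov}).

\section{Discussion and Future Work}\label{sec:discussion}

In fixed dimension, a smooth cutoff is asymptotically much cheaper than a sharp one, even if both discard the same entries. We do not know whether this can be exploited at practical sizes. Two theoretical questions also remain. The first is the largest error at which the lower bounds survive. Top-$r$ outputs have size about $r^{-1/2}$, while our reduction has to resolve a single key. The second is whether every activation that is not $C^\infty$ is hard. Our proof needs an isolated singularity and says nothing about nowhere differentiable functions.

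\section{Conclusion}\label{sec:conclusion}

Under SETH, on Gaussian inputs of large fixed dimension, attention with a kinked activation or top-$r$ selection costs essentially one operation per score above the threshold. Attention with a smooth activation costs almost nothing per query.

\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\paragraph{Roadmap.}
Appendix~\ref{app:limit} lists limitations. Appendix~\ref{app:back} collects tools and states one general lower bound, Theorem~\ref{thm:general}. Appendices~\ref{app:kink} to~\ref{app:ov} prove it. Appendix~\ref{app:upper} gives the algorithms, and Appendix~\ref{app:main} derives the four main theorems.

\section{Limitations}\label{app:limit}

The lower bounds are conditional on OVH. The dimension $d_0$ depends on the unspecified constant $c$ in that hypothesis, so we obtain no bound for any particular $d$. The bounds concern inverse-polynomial error, and they do not cover preprocessing whose exponent grows with $d$ (Remark~\ref{rem:quant}). The constants in our algorithms grow quickly with $d$.

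\section{Full Background and Definition}\label{app:back}

\subsection{Probability Tools}

\begin{fact}[Standard Gaussian estimates]\label{fact:gauss}
Let $x\ge0$.
\begin{itemize}
\item $\Omega(\exp(-x^2/2)/(1+x))\le\ov\Phi(x)\le\exp(-x^2/2)$, and $x\le-(\log\ov\Phi)'(x)\le x+1$.
\item A standard Gaussian vector $g$ of fixed dimension has $\Pr[\|g\|\ge x]\le(2+x)^{O(1)}\exp(-x^2/2)$.
\item For a standard Gaussian matrix $G$ and a fixed matrix $U$, the laws of $G$ and $G+U$ have total variation distance at most $\|U\|_F$.
\end{itemize}
\end{fact}

\begin{lemma}[Kolmogorov--Rogozin inequality~\cite{r61}]\label{lem:kr}
Let $X_1,\dots,X_N$ be i.i.d., and suppose that $\Pr[X_1\in I]\le1-\delta$ for every interval $I$ of length $\lambda$. Then $\Pr[\sum_jX_j\in I]=O((N\delta)^{-1/2})$ for every such interval, with an absolute constant.
\end{lemma}

\begin{lemma}[Location of the top set]\label{lem:top}
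Let $\gamma\in(0,1)$, $r=\lceil n^\gamma\rceil$, $\ov\Phi(t)=r/n$ and $\sigma\in(0,1/3]$. Fix a unit vector $q$. With probability $1-\exp(-n^{\Omega(1)})$ over $K$,
\begin{align*}
\{j:\ip{q}{k_j}>t+r^{-\sigma}\}&\subseteq\NN(r-r^{1-\sigma},q,K),\\
\{j:\ip{q}{k_j}>t-r^{-\sigma}\}&\supseteq\NN(r+r^{1-\sigma},q,K).
\end{align*}
\end{lemma}
\begin{proof}
The sizes of the sets on the left are binomial. By Fact~\ref{fact:gauss}, their means are $r\exp(\mp\Theta(tr^{-\sigma}))$. Since $t\to\infty$ and $tr^{-\sigma}\to0$, the first mean is at most $r-2r^{1-\sigma}$ and the second lies in $[r+2r^{1-\sigma},2r]$. By the Chernoff bound, a deviation of $r^{1-\sigma}\ge r^{2/3}$ has probability $\exp(-\Omega(r^{1/3}))$.
\end{proof}

\begin{lemma}[Planting]\label{lem:plant}
Let $\mu$ be a law on $\R^d$ whose density is at most $\Lambda\ge2$ times the standard Gaussian density, and let $N\ge2\Lambda N'$. Given $N'$ i.i.d.\ samples from $\mu$, one can generate an $N\times d$ matrix that is exactly standard Gaussian. It contains all the samples as rows, at known positions, except on an \emph{overflow} event of probability at most $\exp(-N'/4)$.
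\end{lemma}
\begin{proof}
Write the Gaussian law as $\Lambda^{-1}\mu+(1-\Lambda^{-1})\mu'$. Mark each row independently with probability $1/\Lambda$. Fill the marked rows first with the given samples and then with fresh samples from $\mu$. Fill the other rows from $\mu'$. The number of marks has mean at least $2N'$, so the Chernoff bound applies.
\end{proof}

\subsection{A General Lower Bound}

\begin{definition}[Scenario]\label{def:scenario}
A scenario consists of an efficiently computable radius $\rho=\rho(n)\ge1$, a target and a mode. The target has one of two types.
\begin{itemize}
\item {\bf Type A:} $\phi$-attention with an efficiently computable bias $b$, where $\phi$ is admissible and has a kink of order $\alpha$ at $0$. Set $t:=|b|\sqrt d/\rho$ and $b_i:=b$.
\item {\bf Type B:} a $\sigma$-approximate top-$r$ rule, with $r=\lceil n^\gamma\rceil$, $\gamma\in(0,1)$ and $\sigma\in(0,1/3]$. Define $t$ by $\ov\Phi(t)=r/n$. Set $b_i:=t\|q_i\|/\sqrt d$, $\phi(z):=\exp(z)\ind[z>0]$ and $\alpha:=0$.
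\end{itemize}
There are two modes.
\begin{itemize}
\item {\bf Decoding:} $m=O(1)$ and $\Pr[\|q_1\|\ge\rho]\ge0.999$. Set $\ov m:=1$.
\item {\bf Prefilling:} $m=n$, and $\ov m:=n\exp(-\rho^2/2)$ is at least $n^{1/3}$.
\end{itemize}
In all cases set $\kappa:=n\exp(-t^2/2)$.
\end{definition}

Roughly, there are $\ov m$ queries of norm at least $\rho$, and each has at least $\kappa$ keys near its threshold. Let $S_{i,j}:=\ip{q_i}{k_j}/\sqrt d-b_i$ be the \emph{shifted score}. Put $\omega_{i,j}:=\phi(S_{i,j})$ in Type A and $\omega_{i,j}:=\exp(S_{i,j})\ind[j\in R_i]$ in Type B. In both types, row $i$ of the output is
\[
\Omega_i^{-1}\sum_{j=1}^n\omega_{i,j}V_j,\qquad\text{where }\Omega_i:=\sum_{j=1}^n\omega_{i,j}.
\]

\begin{theorem}[General lower bound]\label{thm:general}
Assume OVH. Fix $\epsilon\in(0,0.1]$, $C\ge1$, and either $\phi$ or $(\gamma,\sigma)$. There is $d_0$, depending only on these, with the following property. Suppose that
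\begin{itemize}
\item $d\ge d_0$ is fixed, and
\item a scenario satisfies $T:=\ov m\kappa n^{-\epsilon}\ge m$ for all large $n$.
\end{itemize}
Then its target cannot be solved with \textsc{Init} time $O(n^C)$ and \textsc{Inference} time $O(T)$.
\end{theorem}

\paragraph{Parameters.}
In Appendices~\ref{app:embed} to~\ref{app:ov}, suppose that an algorithm $\mathcal A$ does solve the target within these time bounds. Let $\eta:=\epsilon/20$. Fix an integer $s\ge\max(\alpha,3/\eta)$, and in Type B require also $s\ge8/(\gamma\sigma)$. Let $\nu:=\eta/(5s)$. These three constants do not depend on $d$. We take $d_0\ge(15c_\phi/\eta)^2$, and add one more condition in Appendix~\ref{app:ov}. Set
\[
w:=n^{-\nu/d},\qquad\Delta:=n^{-\eta},\qquad M:=\lceil n^{3\eta}\rceil,\qquad n':=\lfloor\kappa n^{-5\eta}\rfloor.
\]
Set $m':=1$ in decoding and $m':=\lfloor\ov mn^{-\eta}\rfloor$ in prefilling. The letter $p$ denotes a prime in $[n^\nu,2n^\nu]$, and $L:=p/w\le2n^{2\nu}$. From these choices and $T\ge m\ge\ov m$, we get
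\begin{equation}\label{eq:params}
\kappa\ge n^\epsilon,\qquad t\le\sqrt{2\log n},\qquad L^{2s+1}=O(n^\eta),\qquad\Delta^s\le n^{-3}.
\end{equation}

\paragraph{Precision.}
We describe the reduction with real random variables. They are drawn only in preprocessing steps that may take polynomial time, and they come from explicit densities that rejection sampling can handle. With polynomially many bits, the rounded matrices given to $\mathcal A$ agree with those of the ideal process except with probability $2^{-n}$. The degree of this polynomial depends only on $C$. When we combine outputs of $\mathcal A$, all coefficients are polynomially bounded, and in successful runs all divisors are at least $n^{-O(1)}$ in absolute value. So $O(\log n)$ bits suffice there. After each call to \textsc{Inference} we undo its changes to memory.

\section{From a Kink to a Fourier Character}\label{app:kink}

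We first show that polynomial multipliers turn any kink into a truncated power of high order.

\begin{lemma}[Raising the order of a kink]\label{lem:kink}
Suppose that
\begin{itemize}
\item $\phi$ is admissible and has a kink of order $\alpha$ at $0$, and
\item $\Gamma\ge s\ge\max(\alpha,1)$ are integers.
\end{itemize}
Then there are polynomials $F_1,F_2$, with $F_1$ divisible by $z^{s-\alpha}$, such that
\[
z_+^s=F_1(z)\phi(z)+F_2(z)+O(|z|^\Gamma)\qquad\text{as }z\to0.
\]
\end{lemma}
\begin{proof}
Let $\phi_-$ and $\phi_+$ be the Taylor polynomials of degree $\Gamma$ at $0$ of the left and right pieces. Then $\phi_+-\phi_-=z^\alpha f(z)$ for a polynomial $f$ with $f(0)\ne0$. Let $\wt f$ be the Taylor polynomial of degree $\Gamma$ of $1/f$. Take $F_1:=z^{s-\alpha}\wt f$ and $F_2:=-F_1\phi_-$, so that $F_1\phi+F_2=F_1\cdot(\phi-\phi_-)$. For $z\le0$ this is $O(|z|^\Gamma)$. For $z>0$ it is $z^sf\wt f+O(z^\Gamma)=z^s+O(z^\Gamma)$.
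\end{proof}

Next, few translates of a high truncated power reproduce a character very accurately.

\begin{lemma}[Characters from truncated powers]\label{lem:spline}
Suppose that
\begin{itemize}
\item $s\ge2$ is a fixed integer, and
\item $0<\ell\le1/2$, $L\ge1/\ell$, $0<\Delta\le1$ and $\theta\in\R$.
\end{itemize}
Then there are explicit coefficients $\mu_h(\theta)$, $h\in\Z$, which vanish unless $\theta-h\Delta\in[-\ell,2\ell]$, such that $\sum_h|\mu_h(\theta)|=O(L^{s+1})$ and, for all $u\in[0,\ell]$,
\[
\e(Lu)=\sum_h\mu_h(\theta)\,(u+h\Delta-\theta)_+^s+O(L^{2s+1}\Delta^s).
\]
\end{lemma}
\begin{proof}
Fix a piecewise polynomial $\chi$ of class $C^{2s+1}$ that equals $1$ on $[0,1]$ and vanishes outside $[-1,2]$. Let $g(x):=\chi(x/\ell)\e(Lx)$. Then $|g^{(k)}|=O(L^k)$ for $k\le2s+1$. Define
\[
\mu_h(\theta):=\Delta\, g^{(s+1)}(\theta-h\Delta)/s!.
\]
The claims on the support and on $\sum_h|\mu_h(\theta)|$ follow.

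Fix $u\in[0,\ell]$ and let $H(x):=g^{(s+1)}(x)(u-x)_+^s/s!$. Taylor's formula with integral remainder gives $\int H=g(u)=\e(Lu)$. The function $H$ has compact support, $H^{(s-1)}$ is Lipschitz, and $\|H^{(s)}\|_1=O(L^{2s+1})$. Hence $|\widehat H(\xi)|=O(L^{2s+1}|\xi|^{-s})$. By Poisson summation,
\[
\Delta\sum_hH(\theta-h\Delta)=\sum_{k\in\Z}\widehat H(k/\Delta)\e(k\theta/\Delta)=\e(Lu)+O(L^{2s+1}\Delta^s).
\]
The left side is the sum in the statement.
\end{proof}

\section{Embedding into a Gaussian Instance}\label{app:embed}

Draw one Haar-random orthogonal matrix $W\in\R^{d\times d}$. To \emph{call} $\mathcal A$ on $(Q,K,V)$ will mean to run it on $(QW,KW,V)$. This does not change any score. In Type B, $R_i$ denotes the set that the rule selects on $(QW,KW)$.

\subsection{Planted Queries}

Let $x_1,\dots,x_{m'}$ be independent and uniform in $[0,w)^{d-1}$. The $i$-th \emph{planted query} $q_i$ has direction $(1,x_i)$. Its norm is drawn independently, as the norm of a standard Gaussian vector conditioned to lie in $[\rho,3\sqrt{\log n}]$. From now on, the index $i$ refers to planted queries.

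In decoding, $Q$ consists of $q_1$ and $m-1$ fresh Gaussian rows. In prefilling, $Q$ is generated by Lemma~\ref{lem:plant}. To see that the lemma applies, note that the coordinate $x$ of a uniformly random direction has density $\Theta(1)$ on $[0,w)^{d-1}$. So the density of $q_i$ relative to the Gaussian is at most $w^{-(d-1)}\exp(\rho^2/2)n^{o(1)}\le n/(2m')$.

Given $W$, call a pair $(Q,K)$ \emph{reliable} if a call with Gaussian $V$ is incorrect with probability at most $0.2$. Call $Q$ \emph{good} if there was no overflow and $(Q,K)$ is reliable with probability at least $0.6$ over Gaussian $K$. Call $W$ \emph{good} if $Q$ is good with probability at least $0.6$.

\begin{lemma}[Most rotations are good]\label{lem:good}
The matrix $W$ is good with probability at least $0.675$.
\end{lemma}
\begin{proof}
Suppose first that $QW$ is standard Gaussian. By Markov's inequality, $(Q,K)$ is unreliable with probability at most $0.01/0.2=0.05$. So the conditional probability of this, given $QW$, exceeds $0.4$ with probability at most $0.125$. This event depends only on $QW$.

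In prefilling, $QW$ is exactly Gaussian and overflow has probability $o(1)$. In decoding, $q_1W$ has a uniform direction. So $QW$ is Gaussian conditioned on an event of probability at least $0.999-o(1)$. In both modes, $Q$ fails to be good with probability at most $0.13$. Markov's inequality bounds the probability that $W$ is not good by $0.13/0.4=0.325$.
\end{proof}

\subsection{Planted Keys}

For $j\in[n']$, let $c_j\in\F_p^{d-1}$, $\zeta_j\in[0,1)^{d-1}$ and $\psi_j\in[0,1)$ be uniform, mutually independent, and independent of $(W,Q)$. Then $y_j:=(c_j+\zeta_j)/p$ is uniform in $[0,1)^{d-1}$. For each integer $h$ with $|h\Delta|\le t+2$, the \emph{planted keys at shift $h$} are
\[
k_j^h:=(h\Delta+\psi_j/L,\ y_j),\qquad j\in[n'].
\]
A \emph{monomial vector} is a vector $v\in[0,1]^{n'}$ whose entry $v_j$ is a fixed monomial in the $2d-1$ coordinates of $(\psi_j,\zeta_j,y_j)$. There are $\wt O(1)$ monomial vectors of degree at most $2\log n$.

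Let $\lambda_i$ be the first coordinate of $q_i/\sqrt d$, and let $\theta_i:=b_i/\lambda_i$. Then $1/(2\sqrt d)\le\lambda_i\le3\sqrt{\log n}$. Since $|b_i|\sqrt d\le t\|q_i\|$, we have $|\theta_i|\le t\sqrt{1+\|x_i\|^2}\le t+1$. The shifted score of $q_i$ against $k_j^h$ is
\begin{equation}\label{eq:score}
\lambda_i\,(u_{i,j}+h\Delta-\theta_i),\qquad\text{where }u_{i,j}:=\psi_j/L+\ip{x_i}{y_j}\in[0,dw].
\end{equation}
Call $h$ \emph{relevant} to $i$ if $\theta_i-h\Delta\in[-dw,2dw]$. Every relevant $h$ satisfies $|h\Delta|\le t+2$.

\begin{lemma}[Truncated power sums]\label{lem:power}
Suppose that
\begin{itemize}
\item $W$ and a good $Q$ are fixed, and
\item $h$ is an integer with $|h\Delta|\le t+2$.
\end{itemize}
Then there is a procedure that, with probability $1-O(1/M)$, estimates
\[
\sum_{j=1}^{n'}v_j\,(u_{i,j}+h\Delta-\theta_i)_+^s
\]
within $n^{-0.3}$, for all $i$ to which $h$ is relevant and all monomial vectors $v$ of degree at most $\log n$. Its preprocessing does not depend on $Q$ and runs \textsc{Init} $\wt O(1)$ times. The rest takes time $\wt O(T)$.
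\end{lemma}

\begin{proof}
Throughout, $h$ is relevant to $i$.

\medskip\noindent{\bf Step 1: typical key matrices.}
One of the two one-sided $\alpha$-th derivatives of $\phi$ at $0$ is nonzero. So there is a sign $\varsigma$ such that $|\phi(z)|=\Omega(|z|^\alpha)$ for small $z$ of that sign. An \emph{anchor} is a key in the box
\[
(h\Delta+\varsigma\cdot[4dw,5dw])\times[0,1)^{d-1}.
\]
Its shifted score against $q_i$ lies in $\varsigma\lambda_i\cdot[2dw,7dw]$. Call $K$ \emph{typical} if
\begin{itemize}
\item it contains an anchor,
\item all its rows have norm at most $3\sqrt{\log n}$, and
\item in Type B, the conclusion of Lemma~\ref{lem:top} holds for the direction of every planted query.
\end{itemize}
The expected number of anchors in a Gaussian $K$ is at least $\kappa wn^{-o(1)}\to\infty$. So a Gaussian $K$ is typical with probability $1-o(1)$.

Let $K$ be typical, and let $*$ be the index of its first anchor. By~\eqref{eq:params}, $|S_{i,j}|\le14\log n/\sqrt d$ for all $j\in[n]$. In Type B, Lemma~\ref{lem:top} gives
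\begin{equation}\label{eq:border}
\omega_{i,j}=\phi(S_{i,j})\quad\text{unless}\quad|S_{i,j}|\le n^{-\gamma\sigma/2}.
\end{equation}
The anchor has $|S_{i,*}|\ge w>n^{-\gamma\sigma/2}$ in that type. So in both types $\omega_{i,*}=\phi(S_{i,*})$, which we can compute. By the choice of $d_0$, and since $w^\alpha\ge n^{-\eta/5}$,
\begin{equation}\label{eq:weights}
|\omega_{i,j}|\le n^\eta,\qquad|\Omega_i|\le n^{1+\eta},\qquad|\omega_{i,*}|\ge n^{-\eta}.
\end{equation}
Call $K$ \emph{usable} if it is typical and $(Q,K)$ is reliable. A Gaussian $K$ is usable with probability at least $0.6-o(1)$.

\medskip\noindent{\bf Step 2: hiding the planted keys.}
The keys $k_j^h$ are i.i.d.\ uniform on a box of volume $1/L$ within distance $t+O(1)$ of the origin. Their density relative to the Gaussian is at most $\Lambda:=n^\eta\exp(t^2/2)$, and $\lfloor n/M\rfloor\ge2\Lambda n'$. By Lemma~\ref{lem:plant}, we can plant them in a Gaussian matrix $K^\circ$ with $\lfloor n/M\rfloor$ rows. Overflow has probability $\exp(-n^{\Omega(1)})$.

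Fix $M$ disjoint blocks of $\lfloor n/M\rfloor$ row positions. A \emph{padding} of $K^\circ$ is an $n\times d$ matrix $K$ that has $K^\circ$ in a uniformly random block and fresh Gaussian rows elsewhere.

Let $f(K)$ be the indicator that $K$ is usable. For Gaussian $K$, let $f_l$ be the conditional expectation of $f$ given block $l$. The functions $f_l-\E f$ are projections of $f-\E f$ onto mutually orthogonal subspaces, so $\sum_l\Var f_l\le\Var f\le1$. Given $K^\circ$, a padding is usable with probability $\ov f(K^\circ):=M^{-1}\sum_lf_l(K^\circ)$. We have $\E\ov f=\E f$, and by convexity $\Var\ov f\le M^{-1}\sum_l\Var f_l\le1/M$. By Chebyshev's inequality, $\ov f(K^\circ)\ge0.58$ with probability $1-O(1/M)$. Fix such an outcome without overflow.

\medskip\noindent{\bf Step 3: row $i$ is rarely exempt.}
This step concerns only Type A. Since $\phi$ has a kink, there are two fixed intervals of positive length whose images under $\phi$ are a positive distance apart. We have $1\le\|q_i\|\le3\sqrt{\log n}$ and $|b|\sqrt d/\|q_i\|\le t$. So the shifted score of a fresh key lands in each interval with probability at least $\exp(-t^2/2)n^{-o(1)}$. A padding has at least $n/2$ fresh keys. Cover $[-1,1]$ by $O(1)$ short intervals and apply Lemma~\ref{lem:kr}. This gives $\Pr[|\Omega_i|<1]\le\kappa^{-1/2}n^{o(1)}=o(1)$.

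\medskip\noindent{\bf Step 4: choosing the values and removing the normalization.}
Fix a usable padding $K$ in which row $i$ is not exempt. Index its planted keys by $j\in[n']$, and let $v\in[0,1]^{n'}$. Let $U\in\R^{n\times d}$ have $v$ in its first column at the planted rows, a single $1$ in its second column at row $*$, and zeros elsewhere.

Draw a Gaussian matrix $G$, and call $\mathcal A$ with $V=G$ and with $V=G+n^{-0.6}U$. Since $\|n^{-0.6}U\|_F=o(1)$, Fact~\ref{fact:gauss} shows that both calls are correct with probability at least $0.6-o(1)$. The weights do not depend on $V$. So the difference of the two outputs gives
\[
\Omega_i^{-1}\sum_{j=1}^{n'}v_j\omega_{i,j}\qquad\text{and}\qquad\Omega_i^{-1}\omega_{i,*},
\]
each within $2n^{-2.4}$. By~\eqref{eq:weights}, the second number determines $\Omega_i$ with relative error $O(n^{-1.4+2\eta})$. Multiplying, we get $\sum_jv_j\omega_{i,j}$ within $O(n^{-0.4+3\eta})\le n^{-1/3}$. Take the median over $\lceil\log^2n\rceil$ independent repetitions with the same $K$. This estimate fails with probability $n^{-\omega(1)}$.

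Do this, always with the same $K$, for every monomial vector of degree at most $2\log n$.

\medskip\noindent{\bf Step 5: raising the order.}
By~\eqref{eq:score}, planted keys have $|S_{i,j}|\le2dw\lambda_i\le n^{-\nu/(2d)}$. Apply Lemma~\ref{lem:kink} with $\Gamma:=s+\lceil6d/\nu\rceil$. For $j\in[n']$ we obtain
\begin{equation}\label{eq:raise}
(S_{i,j})_+^s=F_1(S_{i,j})\,\omega_{i,j}+F_2(S_{i,j})+O(n^{-3}).
\end{equation}
In Type B we have replaced $\phi(S_{i,j})$ by $\omega_{i,j}$ here. By~\eqref{eq:border} they differ only when $|S_{i,j}|\le n^{-\gamma\sigma/2}$. In that case both are $O(1)$, and $|F_1(S_{i,j})|=O(n^{-\gamma\sigma s/2})=O(n^{-4})$.

By~\eqref{eq:score}, $F_1(S_{i,j})$ and $F_2(S_{i,j})$ are polynomials of constant degree in $(\psi_j,y_j)$. Their coefficients depend on $i$ but not on $j$, and have size $\wt O(1)$. Multiply~\eqref{eq:raise} by $\lambda_i^{-s}v_j$, where $v$ is a monomial vector of degree at most $\log n$, and sum over $j$. The left side becomes the sum in the lemma. The $F_1$ part is a combination of $O(1)$ estimates from Step 4. The $F_2$ part is a combination of $O(1)$ sums of entries of monomial vectors, which we precompute. Since $\lambda_i^{-s}=O(1)$, the total error is $\wt O(n^{-1/3})\le n^{-0.3}$.

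\medskip\noindent{\bf Step 6: repeating the padding.}
By Steps 2 to 5, for each $i$ and $v$ a random padding gives an accurate estimate with probability at least $0.55$. The quantity being estimated does not depend on the padding. Take the median over $\lceil\log^2n\rceil$ independent paddings and apply a union bound. None of the matrices $K,V$ above depends on $Q$. There are $\wt O(1)$ calls, and the remaining work is $\wt O(m')\le\wt O(T)$.
\end{proof}

\subsection{Fourier Sums of Random Vectors}

We generate the query directions as $x_i:=w(a_i+\xi_i)/p$, with $a_i\in\F_p^{d-1}$ and $\xi_i\in[0,1)^{d-1}$ independent and uniform. Then $x_i$ is uniform in $[0,w)^{d-1}$ for every $p$. So whether $W$ is good does not depend on $p$.

\begin{lemma}[Fourier sums]\label{lem:fourier}
Fix $W$, and fix $(a_i,\xi_i)_{i\in[m']}$ together with a good $Q$ generated from them. With probability $1-O(n^{-\eta})$ over the uniform vectors $c_j$ and the remaining randomness, we can estimate
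\[
\sum_{j=1}^{n'}\e(\ip{a_i}{c_j}/p)
\]
within $0.1$ for all $i\in[m']$. The preprocessing does not depend on $Q$ and runs \textsc{Init} $\wt O(n^\eta)$ times. The rest takes time $\wt O(n^\eta T)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:power} to all $\wt O(n^\eta)$ shifts, with the same $(c_j,\zeta_j,\psi_j)$. All applications succeed with probability $1-\wt O(n^\eta/M)\ge1-O(n^{-\eta})$.

Apply Lemma~\ref{lem:spline} with $\ell=dw$ and $\theta=\theta_i$. Only shifts relevant to $i$ get nonzero coefficients. By~\eqref{eq:params}, for every monomial vector $v$ of degree at most $\log n$ we obtain $\sum_jv_j\e(Lu_{i,j})$ with error
\[
O(n^\eta)\cdot n^{-0.3}+n\cdot O(n^{\eta-3})=o(1).
\]
Now $Lu_{i,j}=\psi_j+\ip{a_i+\xi_i}{c_j+\zeta_j}/p$, and so
\[
\e(\ip{a_i}{c_j}/p)=\e(Lu_{i,j})\cdot\e\big(-\psi_j-\ip{a_i/p}{\zeta_j}-\ip{\xi_i}{y_j}\big).
\]
The argument of the last factor is a linear form in $(\psi_j,\zeta_j,y_j)$. Its coefficients lie in $[-1,0]$ and depend only on $i$. Replace this factor by its Taylor polynomial of degree $\lfloor\log n\rfloor$. The error is $n^{-\omega(1)}$, and the absolute values of the coefficients sum to at most $\exp(4\pi d)=O(1)$. The corresponding combination of our estimates has error $o(1)$.
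\end{proof}

\section{From Random Vectors to Worst-Case Vectors}\label{app:hist}

Let $X_1,\dots,X_{m'}$ and $Y_1,\dots,Y_{n'}$ be arbitrary vectors in $\Z^{d-1}$ with entries in $[0,n^{\nu/3}]$. Their inner products lie in $\{0,\dots,Z\}$, where $Z:=\lfloor dn^{2\nu/3}\rfloor=o(p)$. Define
\[
\mathsf{Hist}(i,z):=|\{j\in[n']:\ip{X_i}{Y_j}=z\}|.
\]

\begin{lemma}[Worst-case histograms]\label{lem:hist}
There is a constant $C_1\ge1$, depending only on $C$, for which the following hold.
\begin{itemize}
\item Given the shared random matrix $W$, the lists $X$ and $Y$ can be preprocessed separately, each in time $O(n^{C_1})$.
\item From the two results, all numbers $\mathsf{Hist}(i,z)$ can be computed in time $O(m'n'n^{-\epsilon/2})$, with success probability at least $2/3$.
\end{itemize}
\end{lemma}
\begin{proof}
Fix $\lceil1/\nu\rceil+1$ primes in $[n^\nu,2n^\nu]$. Their product exceeds $n'$. By the Chinese remainder theorem, it suffices to find $\mathsf{Hist}$ modulo each such prime $p$.

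Draw $X_i',X_i'',Y_j'\in\F_p^{d-1}$ independently and uniformly, and define
\[
X_i(\tau):=X_i+\tau X_i'+\tau^2X_i'',\qquad Y_j(\tau'):=Y_j+\tau'Y_j'.
\]
To preprocess $X$, generate a matrix $Q_\tau$ from $a_i=X_i(\tau)$ for every $\tau\in\F_p^\times$, with fresh auxiliary randomness. To preprocess $Y$, run the preprocessing of Lemma~\ref{lem:fourier} with $c_j=l\cdot Y_j(\tau')$ for all $l,\tau'\in\F_p^\times$. Each of these lists $(c_j)_j$ is uniformly distributed. In total we generate $O(n)$ matrices and run \textsc{Init} $O(n)$ times, which gives $C_1$.

Suppose that $W$ is good. The lists $(X_i(\tau))_i$ for $\tau\in\F_p^\times$ are uniform and pairwise independent. By Chebyshev's inequality, with probability $1-O(1/p)$ at least $0.55(p-1)$ of the matrices $Q_\tau$ are good. Run the procedure of Lemma~\ref{lem:fourier} for all triples $(\tau,\tau',l)$. With probability $1-O(p^3n^{-\eta})=1-o(1)$, it succeeds for every triple with $Q_\tau$ good.

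Fix such a $\tau$. For each $i$ and $\tau'\ne0$, we now know $\sum_j\e(l\ip{X_i(\tau)}{Y_j(\tau')}/p)$ within $0.1$ for all $l\in\F_p$. (For $l=0$ it equals $n'$.) The inverse Fourier transform in $l$, followed by rounding, gives the exact number of indices $j$ for which $\ip{X_i(\tau)}{Y_j(\tau')}$ takes each value in $\F_p$.

For $0\le z\le Z$, let $I_z$ be the polynomial over $\F_p$ of degree $Z$ that is $1$ at $z$ and $0$ on the rest of $\{0,\dots,Z\}$. Define
\[
H_{i,z}(\tau,\tau'):=\sum_{j=1}^{n'}I_z\big(\ip{X_i(\tau)}{Y_j(\tau')}\big).
\]
This polynomial has degree at most $2Z$ in $\tau$ and at most $Z$ in $\tau'$, and $H_{i,z}(0,0)\equiv\mathsf{Hist}(i,z)\pmod p$. When $Q_\tau$ is good, the counts give $H_{i,z}(\tau,\tau')$ for all $\tau'\ne0$, and interpolation gives $H_{i,z}(\tau,0)$.

We do not know which $Q_\tau$ are good, so we carry out this computation for every $\tau$. We get $p-1$ values of $H_{i,z}(\cdot,0)$, of which at most $0.45(p-1)$ are wrong. The Berlekamp--Welch decoder (see~\cite{gs92}) recovers a polynomial of degree at most $2Z$ from $p-1$ values with fewer than $(p-1-2Z)/2$ errors, in time $\wt O(p^3)$. Since $Z=o(p)$, it returns $H_{i,z}(\cdot,0)$.

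By Lemma~\ref{lem:good}, everything succeeds for all the primes with probability at least $0.675-o(1)\ge2/3$. The time after preprocessing is
\[
\wt O(p^3n^\eta T+m'p^4)=O(n^{3\eta}T)=O(m'n'n^{9\eta-\epsilon})=O(m'n'n^{-\epsilon/2}),
\]
where the first step uses $p^4=O(n^\eta)$ and $m'\le T$, the second uses $\ov m=O(m'n^\eta)$ and $\kappa=O(n'n^{5\eta})$, and the third uses $\eta=\epsilon/20$.
\end{proof}

\section{Reduction from Orthogonal Vectors}\label{app:ov}

The next lemma writes the orthogonality relation as a short sum of Fourier kernels in any fixed dimension. The base $B$ does not depend on that dimension.

\begin{lemma}[Orthogonality as a sum of characters]\label{lem:ov}
For every $\lambda\in(0,1)$ there is an integer $B\ge2$ with the following property. Suppose that
\begin{itemize}
\item $d\ge2$ is fixed and $\ell$ is a sufficiently large multiple of $d-1$, and
\item $P:=B^{\ell/(d-1)}$.
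\end{itemize}
Then there is an index set $\mathcal I$ with $|\mathcal I|\le2^{\lambda\ell}$ such that, for all $u,v\in\{0,1\}^\ell$,
\[
\Big|\ind[\ip uv=0]-\sum_{\iota\in\mathcal I}f_\iota(u)\,g_\iota(v)\,\e\big(\ip{X_\iota(u)}{Y(v)}/P\big)\Big|\le4^{-\ell}.
\]
Here $X_\iota(u),Y(v)\in\{0,\dots,P-1\}^{d-1}$, $|f_\iota(u)|\le2^{O(\ell)}$, and $g_\iota(v)\in[0,1]$ is an integer multiple of $B^{-\ell^2}$. All these maps are computable in time polynomial in $\ell$ and the desired number of bits.
\end{lemma}
\begin{proof}
Choose a constant $J\ge2$ such that $J^{\lceil\ell/(J-1)\rceil}\le2^{\lambda\ell/2}$ for large $\ell$. Split the coordinates into $\lceil\ell/(J-1)\rceil$ blocks of size less than $J$. Then $\ip uv=0$ exactly when the inner product on every block is divisible by $J$. Let $\tau$ assign a number in $\{0,\dots,J-1\}$ to each block, and let $u^\tau$ be $u$ with each block multiplied by its number. By orthogonality of characters,
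\begin{equation}\label{eq:avg}
\ind[\ip uv=0]=\E_\tau\,\e(\ip{u^\tau}{v}/J).
\end{equation}

Let $B$ be a multiple of $J$, and let $\ell':=\ell/(d-1)$. Index the coordinates by pairs $(k,i)$ with $k\in[d-1]$ and $0\le i<\ell'$. Encode $u^\tau$ and $v$ in base $B$, in opposite digit orders:
\[
X_\tau(u)_k:=\sum_iu^\tau_{k,i}B^i,\qquad Y(v)_k:=\frac BJ\sum_jv_{k,j}B^{\ell'-1-j}.
\]
Both numbers are less than $P$, and
\[
\ip{X_\tau(u)}{Y(v)}/P=\frac1J\sum_{k,i,j}u^\tau_{k,i}v_{k,j}B^{i-j}.
\]
The terms with $i>j$ are integers. The terms with $i=j$ sum to $\ip{u^\tau}{v}/J$. The other terms sum to
\[
E:=\sum_{k,i}\frac{u^\tau_{k,i}}J\,\wt v_{k,i},\qquad\text{where }\wt v_{k,i}:=\sum_{j>i}v_{k,j}B^{i-j}\in[0,2/B].
\]
Hence $\e(\ip{u^\tau}{v}/J)=\e(\ip{X_\tau(u)}{Y(v)}/P)\,\e(-E)$, with $0\le E\le2\ell/B$.

Choose a constant $\lambda'\in(0,1)$ so small that $\Gamma:=\lceil\lambda'\ell\rceil$ satisfies $\binom{\ell+\Gamma}{\Gamma}\le2^{\lambda\ell/2}$ for large $\ell$. Then choose $B\ge35\cdot4^{1/\lambda'}/\lambda'$. Truncating the Taylor series of $\e(-E)$ below degree $\Gamma$ causes an error of at most
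\[
\frac{(2\pi E)^\Gamma}{\Gamma!}\le\Big(\frac{35}{B\lambda'}\Big)^\Gamma\le4^{-\ell}.
\]
The truncated series is the sum, over multi-indices $\mu\in\Z_{\ge0}^\ell$ with $|\mu|<\Gamma$, of
\[
\frac{(-2\pi\mathrm i)^{|\mu|}}{\mu!}\,(u^\tau/J)^\mu\cdot\wt v^{\,\mu}.
\]
Substitute this into~\eqref{eq:avg}. Take $\iota=(\tau,\mu)$ and $g_\iota(v)=\wt v^{\,\mu}$, and let $f_\iota(u)$ collect the remaining scalar factors.
\end{proof}

We can now finish the general lower bound.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We fix the constants in order. Take $C_1$ from Lemma~\ref{lem:hist} and set $\delta:=\epsilon/(12C_1)$. Let $c\ge2$ be a constant that OVH provides for $\delta$. Take $B$ from Lemma~\ref{lem:ov} with $\lambda:=\delta/(2c)$. Finally, require
\[
d_0-1\ge12\,c\,C_1\log B/\nu.
\]
Nothing on the right depends on $d$.

Suppose that $\mathcal A$ exists for some $d\ge d_0$. Consider an Orthogonal Vectors instance $\mathcal U,\mathcal V$ with $N$ vectors on each side. Append zero coordinates so that the dimension $\ell$ is a multiple of $d-1$, with $\log_2N\le\ell\le2c\log N$. Set $n:=\lceil N^{1/(2C_1)}\rceil$. In Lemma~\ref{lem:ov} we then have
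\[
|\mathcal I|\le N^\delta,\qquad P\le N^{2c\log B/(d-1)}\le n^{\nu/3}.
\]
Sum the expansion of that lemma over $v\in\mathcal V$. The error is at most $N4^{-\ell}\le1/N$. So the number of vectors orthogonal to each $u\in\mathcal U$ is determined by the sums
\[
\sum_{v\in\mathcal V}g_\iota(v)\,\e\big(\ip{X_\iota(u)}{Y(v)}/P\big),\qquad\iota\in\mathcal I,
\]
computed to polylogarithmically many bits.

Write the integers $B^{\ell^2}g_\iota(v)$ in binary. Each of the $O(\ell^2)$ bit positions selects a subset of $\mathcal V$. For each subset it suffices to know, for every $u$, the histogram of $\ip{X_\iota(u)}{Y(v)}$ over that subset.

Split $\mathcal U$ into groups of $m'$ vectors and the subset into groups of $n'$ vectors. Fill up the last encoded groups with zero vectors, whose contribution is known. Draw $W$, preprocess each group once by Lemma~\ref{lem:hist}, and compute the histograms for every pair of groups. Repeat this $O(\log N)$ times independently, and take the majority answer for each pair. With high probability all histograms are correct. The total time is
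\[
\wt O\big(N^\delta\,(Nn^{C_1}+N^2n^{-\epsilon/2})\big)=\wt O\big(N^{3/2+\delta}+N^{2-2\delta}\big)=O(N^{2-\delta}).
\]
This contradicts the choice of $c$.
\end{proof}

\section{Matching Algorithms}\label{app:upper}

The algorithms use local expansions on a grid, as in fast summation methods~\cite{gr87}.

\begin{lemma}[Grid algorithm]\label{lem:upper}
Suppose that
\begin{itemize}
\item $d\ge2$ and $\epsilon\in(0,1)$ are fixed, and $m\le n$;
\item $\phi$ is admissible and $|b|=O(\log n)$;
\item $r=\lceil n^\gamma\rceil$ with $\gamma\in(0,1)$.
\end{itemize}
After \textsc{Init} time $\wt O(n)$, each of the following can be computed correctly with probability $1-o(1)$.
\begin{itemize}
\item {\bf Part 1.} $\phi$-attention, in time $O(mn^\epsilon)+\wt O(N_{\mathrm{kink}})$. Here $N_{\mathrm{kink}}$ counts the pairs $(i,j)$ for which $\ip{q_i}{k_j}/\sqrt d-b$ is within distance $1$ of a kink.
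\item {\bf Part 2.} The exact top-$r$ rule, in time $O(mn^\epsilon)+mrn^{o(1)}$.
\item {\bf Part 3.} Some $\frac\epsilon{3d}$-approximate top-$r$ rule, in time $O(mn^\epsilon)$.
\end{itemize}
\end{lemma}
\begin{proof}
With probability $1-o(1)$, all rows of $Q,K,V$ have norm at most $3\sqrt{\log n}$. Cover this ball by $n^{\epsilon/2+o(1)}$ grid cells of side $\lambda:=n^{-\epsilon/(2d)}$. For each cell, \textsc{Init} stores its keys and the moments $\sum_jk_j^\mu$ and $\sum_jk_j^\mu V_j$ for all multi-indices with $|\mu|<\Gamma$. The constant $\Gamma$ is chosen below.

{\bf Proof of Part 1.}
For a given query, the biased score varies over a cell by at most $n^{-\epsilon/(3d)}$. If its range on the cell contains a kink, evaluate the keys of that cell directly. All such pairs are counted by $N_{\mathrm{kink}}$.

Otherwise, replace $\phi$ by its Taylor polynomial of degree $\Gamma-1$ at the biased score of the center of the cell, and use the moments. All biased scores are $O(\log n)$. So the error per key is $O_\Gamma(n^{c-\Gamma\epsilon/(3d)})$, where $c$ does not depend on $\Gamma$. For large $\Gamma$, this gives $AV$ and $D$ to any prescribed inverse-polynomial accuracy. Both are polynomially bounded, so the ratio is accurate to $n^{-3}$ whenever $|D_{i,i}|\ge1$.

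{\bf Proof of Part 2.}
Let $\ov\Phi(t)=r/n$ and $q=q_i/\|q_i\|$. Apply Lemma~\ref{lem:top} with $\sigma=1/3$ to all rows. Cells on which $\ip q\cdot>t+r^{-1/3}$ contain only selected keys, and we evaluate them from the moments with $\phi=\exp$. Cells on which $\ip q\cdot\le t-r^{-1/3}$ contain no selected key.

Scan the other cells, and take their best keys until $r$ keys are selected in total. Each scanned key has $\ip q{k_j}>t-1$. So their expected number is at most $n\ov\Phi(t-1)=rn^{o(1)}$ per row, and Markov's inequality bounds the total. Selected scores are positive, so the normalizer is at least $1$.

{\bf Proof of Part 3.}
Select all keys in the cells whose center has inner product at least $t$ with $q$, and use only the moments. The selected set lies between the two sets $\{j:\ip q{k_j}>t\pm\sqrt d\lambda\}$. By Fact~\ref{fact:gauss} and the Chernoff bound, with probability $1-o(1)$ both have size $r\pm O(rt\lambda+r^{2/3})$ in every row. This deviation is $o(r^{1-\epsilon/(3d)})$. On the remaining inputs, define the rule to be the exact one.

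In all three parts, with probability $1-o(1)$ any two quantities that we compare differ by at least $n^{-10}$. So inputs with $\lceil\log^2n\rceil$ bits suffice.
\end{proof}

\section{Proofs of the Main Theorems}\label{app:main}

In each lower bound we may decrease $\epsilon$ and $\sigma$, since this strengthens the claim. If $\phi$ has a kink at $z_0$, we move it to $0$ by passing to the activation $\phi(\cdot+z_0)$ and the bias $b':=b+z_0$. In each upper bound, we stop the algorithm if it exceeds the stated time.

\begin{proof}[Proof of Theorem~\ref{thm:dec_phi}]
Part 1 is Lemma~\ref{lem:upper} with $N_{\mathrm{kink}}=0$.

For Part 2, take $d$ so large that all $m$ queries have $\|q_i\|^2\le(1+\epsilon/2)d$ with probability at least $0.999$. For such a query, the expected number of scores above $b-O(1)$ is at most
\[
n^{1-(1-\gamma)/(1+\epsilon/2)+o(1)}\le n^{\gamma+\epsilon/2+o(1)}.
\]
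Apply Markov's inequality and Lemma~\ref{lem:upper}.

For Part 3, assume $\epsilon<\min(\gamma,0.1)$ and let $\rho:=\sqrt{(1-\epsilon/4)d}$. For large $d$ this is a decoding scenario of Type A. We have $t^2/2=(1-\gamma+o(1))\log n/(1-\epsilon/4)$, so $\kappa\ge n^{\gamma-\epsilon/3-o(1)}$. Hence $\kappa n^{-\epsilon/2}\ge n^{\gamma-\epsilon}\ge m$. Apply Theorem~\ref{thm:general} with $\epsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pre_phi}]
Part 1 follows from Lemma~\ref{lem:upper} as before.

For Part 2, note that $\ip qk\ge x$ implies $\|q\|^2+\|k\|^2\ge2x$. Fact~\ref{fact:gauss} in dimension $2d$ then gives $\E N_{\mathrm{kink}}\le n^{2-\beta+o(1)}$. Apply Markov's inequality and Lemma~\ref{lem:upper}.

For Part 3, assume $\epsilon<\min(1-\beta,0.1)$ and let $\rho:=(1+|b'|\sqrt d)^{1/2}$. Then $t\le\rho$ and $\rho^2=(\beta+o(1))\log n$. So $\kappa\ge\ov m\ge n^{1-\beta/2-o(1)}\ge n^{1/3}$, and we have a prefilling scenario of Type A. It satisfies $\ov m\kappa n^{-\epsilon/2}\ge n^{2-\beta-\epsilon}\ge n$. Apply Theorem~\ref{thm:general} with $\epsilon/2$.
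\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:dec_top} and~\ref{thm:pre_top}]
Parts 1 and 2 follow from Parts 3 and 2 of Lemma~\ref{lem:upper}, respectively.

For Part 3, assume $\epsilon<\min(\gamma,0.1)$ and $\sigma\le1/3$, and let $\rho:=1$. For large $d$ this gives a scenario of Type B in either mode. It has $\ov m=\Theta(m)$ and $\kappa\ge n\ov\Phi(t)=r$. Hence $\ov m\kappa n^{-\epsilon/2}\ge mn^{\gamma-\epsilon}\ge m$. Apply Theorem~\ref{thm:general} with $\epsilon/2$.
\end{proof}

\end{document}
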